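# Exact Efficiency Bounds for Variance-Function Estimation With a Rough Mean

Claude

*Autonomous unpublished manuscript*

When the mean in a nonparametric regression is rough, it limits the accuracy with which the variance function can be estimated. An efficiency theory is developed for this case. There are $d$ random predictors, and the mean and variance functions lie in given Hölder balls with exponents $\alpha<1$ and $\beta$, where $2\alpha/d<\beta/(2\beta+d)$. The errors are either normal or subject to fourth-moment and exponential-tail bounds. The information separating two nearby variance functions that differ by $\Delta$ is shown to be a multiple of $n^2\int|\Delta|^q$, where $q=2+d/(2\alpha)$. The multiple is identified through an extremal problem. For the variance function and its derivatives in the interior of the design region, this yields the exact asymptotic length of the shortest equal-tailed, fixed-length confidence interval and the exact minimax constant in the supremum norm. Estimators based on close pairs attain the bounds. Design adaptivity fails: as uncertainty about the design density shrinks to 0 in the uniform norm, its cost in sample size tends to a factor greater than 1, equal to $\sqrt2$ for normal errors. Conditioning on the design costs strictly more.

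KEY WORDS: Close pairs; Design adaptivity; Heteroscedasticity; Minimax constant; Optimal recovery; Variogram.

Scatter about a fitted curve can come from noise or from structure in the mean that is too fine to resolve. Telling the two apart matters whenever the noise level is itself of interest. Ruppert, Wand, Holst, and Hössjer (1997) described applications to LIDAR measurements and to turbulence, the second of which also requires derivatives of the variance function.

Those authors smoothed squared residuals and corrected for the degrees of freedom spent on the mean. For a smooth mean, they showed that this works asymptotically as well as smoothing the true squared errors, and that it inherits the design adaptivity of local polynomials. They also observed that ideally the two bandwidths would be chosen together, to minimize the error of the variance estimate.

Later work showed that a sufficiently rough mean cannot be ignored by any method. With one random predictor, Shen, Gao, Witten, and Han (2020) found the threshold and the slower rate that holds beyond it. A rate, however, does not tell us which pairs of observations to use, how to weight them, or how short a confidence interval can be. Nor does it tell us whether design adaptivity survives. These questions need a counterpart of Fisher information, and we know of none for this regime.

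This article supplies one for Hölder means of exponent below 1, with normal or light-tailed errors. For up to four predictors, this covers every mean exponent strictly below the threshold. The information is not quadratic in the perturbation, and it depends on what is known about the design. It leads to exact efficiency bounds at interior points. When the smoothness constants are given, it also leads to estimators that attain those bounds.

Section 1 formulates the problem and discusses earlier work. Section 2 contains the theory and its implications for bandwidth choice. Section 3 gives an example in closed form.

## 1. FORMULATION

### 1.1 The Model

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be iid, where $X_i$ has density $f$ on $[0,1]^d$ and

$$Y_i=m(X_i)+\varepsilon_i,\qquad E(\varepsilon_i|X_i)=0,\qquad E(\varepsilon_i^2|X_i)=v(X_i).\tag{1}$$

For $\beta>0$, $p=\lceil\beta\rceil-1$, and a function $g$ on $\mathbb R^d$, put

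$$[g]_\beta=\max_{|\mu|=p}\ \sup_{x\ne y}\frac{|\partial^\mu g(x)-\partial^\mu g(y)|}{|x-y|^{\beta-p}}.$$

The functions $m$ and $v$ are defined on $\mathbb R^d$ and satisfy

$$[m]_\alpha\le L,\qquad [v]_\beta\le M,\qquad 0\le v\le\sigma^2,\tag{2}$$

with given positive constants. Throughout we assume that

$$0<\alpha<1,\qquad \frac{2\alpha}{d}<\frac{\beta}{2\beta+d}.\tag{3}$$

If $d\le4$, the second condition forces $\alpha<1$.

The results hold under either of two error models:

- **(E1)** The errors are conditionally normal. In this case set $\kappa=3$.
- **(E2)** The conditional error laws are arbitrary subject to $E(\varepsilon_i^4|X_i)\le\kappa\sigma^4$ and $E(e^{|\varepsilon_i|/B}|X_i)\le2$. Here $\kappa>1$ and $B\ge2\sigma\sqrt\kappa$ are given.

The target is $\partial^\nu v$, $|\nu|\le p$, on a set $\mathcal X\subset(0,1)^d$. This set is either a point $x_0$ or a closed cube.

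### 1.2 Three Treatments of the Design

Fix a continuous, positive density $f_0$ on $[0,1]^d$.

- **(D1) Known design.** We have $f=f_0$.
- **(D2) Uncertain design.** The density $f$ is arbitrary subject to $\|f-f_0\|_\infty\le\tau$. Limits are taken as $n\to\infty$ and then $\tau\to0$, for both the upper and the lower limit in $n$. The lower bounds hold for every $\tau>0$.
- **(D3) Conditional inference.** The $X_i$ are drawn from $f_0$ and then held fixed. Error probabilities are conditional on them, and the worst case is taken for the realized design. Limits hold in probability over the design.

An unqualified supremum is over all models allowed by (1), (2), and the chosen error and design settings.

### 1.3 Estimators Based on Close Pairs

Link two design points if they are within a fixed multiple of a bandwidth $h_1$ of each other. Call the connected components *clusters*, and call a cluster of size two an *isolated pair*. We will have $nh_1^d\to0$, so most points are alone and most of the others are in isolated pairs.

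In (D2) and (D3), our estimators are weighted sums of $(Y_i-Y_j)^2/2$ over isolated pairs, less a constant. In (D1) we use

$$\tfrac12(Y_i-Y_j)^2=\tfrac12(Y_i^2+Y_j^2)-Y_iY_j\tag{4}$$

and replace the squares by a local average over all observations, including the unpaired ones.

These estimators are closely related to that of Ruppert et al. (1997), which divides a smooth of the squared residuals by the same smooth of $\operatorname{diag}\{(I-S_1)(I-S_1)'\}$. Here $S_1$ is the smoother matrix for the mean. Let $S_1$ have rows $(1-a_{ij},a_{ij})$ and $(a_{ij},1-a_{ij})$ on each isolated pair and reproduce all other responses. If the second smoother is a flat average, their ratio becomes

$$\sum a_{ij}^2(Y_i-Y_j)^2\Big/\Big(2\sum a_{ij}^2\Big).\tag{5}$$

Thus the degrees-of-freedom correction, a small adjustment when the mean is smooth, supplies the whole normalization here.

### 1.4 Other Work

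Related results can be grouped by three criteria:

1. The mean may or may not affect the leading term of the risk.
2. The design may be equally spaced or random.
3. The result may be a rate or an exact constant.

The case of a negligible mean was studied by Hall and Carroll (1989), Ruppert et al. (1997), and Fan and Yao (1998). Wang, Brown, Cai, and Levine (2008) found the minimax rate for a rough mean and an equally spaced design.

For random designs, close pairs were used by Müller, Schick, and Wefelmeyer (2003) and by Robins, Li, Tchetgen, and van der Vaart (2008). The work nearest to ours is that of Shen et al. (2020). For $d=1$ they obtained the rate $n^{-4\alpha\beta/(4\alpha\beta+2\alpha+\beta)}$ under (3).

Dobriban, Mukherjee, Robins, and Wang (2026) and Aronow and Lopatto (2026) studied a constant variance with a rough multivariate design. The latter authors found the minimax exponent and showed that for $1<\alpha<d/4$ it is worse than had been conjectured. We show that for $\alpha<1$, where our three design settings share one rate, their efficiency bounds still differ.

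The passage from a modulus of continuity to exact constants follows Donoho (1994a,b) and Korostelev (1993), who treated Gaussian regression and white noise. The equal-tailed criterion goes back to Huber (1968). Exact results for quadratic problems in white noise were given by Ermakov (1990) for testing, and by Donoho and Nussbaum (1990) within the class of quadratic estimators.

Our lower bound borrows moment matching from Wang et al. (2008) and factorization over clusters from Shen et al. (2020) and Aronow and Lopatto (2026). The last article also used three-point response laws, quadratic partitions of unity, and priors that couple $f$ with $m$. The new steps are a duality between pair kernels and Hölder random fields, and priors that lose no constant factor.

## 2. THEORY

### 2.1 The Information About a Variance Function

Put

$$q=2+\frac d{2\alpha},\qquad \theta=\frac2q .$$

Let $\mathcal C$ be the set of functions $c(u)=E\{S(0)S(u)\}$, where $S$ is a uniformly bounded, strictly stationary random field on $\mathbb R^d$ with $[S]_\alpha\le1$. Define

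$$J=\inf\Big\{\int(c-c')^2:\ c,c'\in\mathcal C,\ c(0)-c'(0)=1\Big\}.$$

With $V_d$ denoting the volume of the unit ball, also define

$$J_0=\int\big(1-\tfrac12|u|^{2\alpha}\big)_+^2\,du=\frac{8\alpha^2\,2^{d/(2\alpha)}V_d}{(d+2\alpha)(d+4\alpha)}.$$

Both constants depend only on $(\alpha,d)$. The Appendix shows that $J_0<J<\infty$. Set

$$\Gamma(x)=\frac{f_0(x)^2J_*}{2\omega L^{d/\alpha}},\qquad \Gamma=\min_{x\in\mathcal X}\Gamma(x),$$

where $J_*$ and $\omega$ are as follows.

| Setting | $J_*$ | $\omega$ |
|---|---|---|
| (D1) | $J$ | $\sigma^4$ |
| (D2) | $J$ | $(\kappa+1)\sigma^4/2$ |
| (D3) | $J_0$ | $(\kappa+1)\sigma^4/2$ |

For $z>0$, the scales of the problem are

$$h_2=(z/n)^{2/(q\beta+d)},\qquad\delta=h_2^\beta,\qquad h_1=\delta^{1/(2\alpha)}.\tag{6}$$

Given $g\in C_c^\infty(\mathbb R^d)$ and $x\in\mathcal X$, consider the two variance functions

$$v^j=v_*+(j-\tfrac12)\Delta\quad(j=0,1),\qquad \Delta=\delta\, g\Big(\frac{\cdot-x}{h_2}\Big),\qquad v_*=\sigma^2-\tfrac12\|\Delta\|_\infty.\tag{7}$$

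Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** Assume (3), either error model, and any of (D1)–(D3). Let $\mathcal X=\{x_0\}$ and $z=1$. Test $v=v^0$ against $v=v^1$, with $m$ unknown and $[m]_\alpha\le L$. The smallest attainable sum of the two maximal error probabilities converges to $2\Phi(-\sqrt I/2)$, where

$$I=\Gamma n^2\int|\Delta|^q=\Gamma\int|g|^q.\tag{8}$$

The proof is given in the Appendix.

*Remark 1.* With a known mean and normal errors, the corresponding information is asymptotically $n\int f_0\Delta^2/(2\sigma^4)$. To understand (8), note that a mean can imitate extra variance $|\Delta|$ only by varying over distances of order $|\Delta|^{1/(2\alpha)}$ or more. Only closer pairs expose the imitation. There are about $n^2|\Delta|^{d/(2\alpha)}$ of them per unit volume, and each carries information of order $\Delta^2$.

### 2.2 Exact Bounds for the Variance Function and Its Derivatives

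Let $s=(\beta-|\nu|)/(\beta+d/q)$. Let $A$ be the best constant in the interpolation inequality

$$|\partial^\nu g(0)|\le A\,\|g\|_q^{s}\,[g]_\beta^{1-s},\tag{9}$$

taken over functions for which both $\|g\|_q$ and $[g]_\beta$ are finite. Define

$$r_n(z)=\frac A2\,(2M)^{1-s}\Big(\frac{4z^2}{\Gamma n^2}\Big)^{(\beta-|\nu|)/(q\beta+d)}.\tag{10}$$

Let $R_n(z)$ be the infimum of those $r$ for which some estimator $\hat T$ satisfies both

$$\sup P\{\hat T-\partial^\nu v(x_0)>r\}\le\Phi(-z),\qquad \sup P\{\hat T-\partial^\nu v(x_0)<-r\}\le\Phi(-z).$$

This is the half-length of the shortest equal-tailed, fixed-length confidence interval.

**Theorem 2.** Assume (3), either error model, and any of (D1)–(D3). Let $\mathcal X=\{x_0\}$. For each fixed $z>0$,

$$R_n(z)/r_n(z)\to1.$$

**Theorem 3.** Under the same assumptions, let $\mathcal X$ be a closed cube in $(0,1)^d$, and put $z_n^2=4d\log n/(q\beta+d)$. Then

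$$\inf_{\hat T}\ \sup P\Big\{\sup_{x\in\mathcal X}|\hat T(x)-\partial^\nu v(x)|>a\,r_n(z_n)\Big\}\to\begin{cases}1,&0<a<1,\\0,&a>1.\end{cases}$$

These proofs are also in the Appendix. The setting enters (10) only through $\Gamma n^2$, which gives the following comparison.

**Corollary 1.** Under the assumptions of Theorem 2 or Theorem 3, the sample sizes needed for equal accuracy in (D1), (D2), and (D3) are asymptotically in the proportions

$$1\ :\ \Big(\frac{\kappa+1}2\Big)^{1/2}\ :\ \Big(\frac{\kappa+1}2\cdot\frac J{J_0}\Big)^{1/2}.$$

These three numbers are strictly increasing.

*Remark 2.* The first ratio does not depend on the dimension, the smoothness, or the derivative being estimated. It arises from (4). With a known design only the product contributes noise, and the kurtosis drops out of the bound. An arbitrarily small ripple in $f$, correlated with a ripple in $m$, makes the unpaired observations unrepresentative of the paired ones. Squared differences are then efficient.

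*Remark 3.* The second ratio exceeds 1 because a mean chosen after the design can use its full Hölder increment at every isolated pair. A mean chosen before the design cannot do so at all locations and lags at once.

*Remark 4.* We do not treat boundary points, $\alpha\ge1$, equality in the second condition of (3), or unknown smoothness constants. We do not obtain the exact constant for squared-error loss, and we have no closed form for $J$. The comparison of (D1) with (D2) does not require the value of $J$.

### 2.3 Bandwidth Choice

For estimation at $x$, describe a pair by its scaled midpoint and lag,

$$t_{ij}=\frac{(X_i+X_j)/2-x}{h_2},\qquad u_{ij}=\frac{X_i-X_j}{h_1}.$$

The estimators that approach the bounds use weights proportional to

$$W(t,u)=w(t)\,\lambda(t)^{-d}K\{u/\lambda(t)\}.\tag{11}$$

The kernel $w$ is dual to (9), and $K$ is dual to the problem defining $J_*$. Apart from a small regularization, $\lambda(t)$ is proportional to $|w(t)|^{1/(2\alpha+d)}$.

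The two bandwidths are therefore tied together. The bandwidth for the mean, $h_1\lambda(t)$, varies across the window used for the variance and shrinks where $w$ is small. At the optimum, the half-length $r_n$ has three parts. A fraction $1-s$ is bias from smoothing $v$, a fraction $s(1-\theta)$ is bias from the mean, and a fraction $s\theta$ is noise.

## 3. AN EXAMPLE

Take (D3), $\beta\le1$, and $\nu=0$. Because $|g(t)|\ge(|g(0)|-[g]_\beta|t|^\beta)_+$, the extremal function in (9) is $(1-|t|^\beta)_+$. Hence $r=r_n(z)$ solves

$$\Gamma n^2\int(2r-2M|x|^\beta)_+^q\,dx=4z^2 .$$

The bound of Theorem 2 is attained by

$$\hat v(x_0)=\frac{\sum W_{ij}(Y_i-Y_j)^2}{2\sum W_{ij}}-s(1-\theta)r,\tag{12}$$

where the sums are over isolated pairs and

$$W_{ij}=\Big(2r-2M\Big|\frac{X_i+X_j}2-x_0\Big|^\beta-\frac{L^2}2|X_i-X_j|^{2\alpha}\Big)_+ .$$

By (5), this is a degrees-of-freedom-corrected residual estimator, shifted by a constant, whose first smoother depends on $x_0$.

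For instance, let $d=\beta=1$, $\alpha=1/8$, and $L=M=\sigma=1$, with a uniform design and normal errors. Then $q=6$ and $\Gamma=8/15$. The optimal half-length is $r=\{105z^2/(256n^2)\}^{1/7}$, and the shift in (12) is $4r/7$. The critical value in Theorem 3 is $\{15\log n/(64n^2)\}^{1/7}$.

## APPENDIX: PROOFS OF THEOREMS

Throughout, $z$ is either fixed or equal to $z_n$, and $\eta$ is a small positive number. Put

$$N=n^2h_1^dh_2^d=z^2/\delta^2 .$$

By (3), each of $\delta$, $nh_1^d$, $h_1/h_2$, and $h_1^{\min(\beta,2)}/\delta$ is $O(n^{-c})$ for some $c>0$. "With high probability" means with probability $1-O(n^{-k})$, uniformly over the model and $x\in\mathcal X$. Here $k$ may be fixed as large as desired.

Taylor's theorem and the equivalence of norms on polynomials give

$$\max_{|\mu|\le p}|\partial^\mu g(x)|\le C\big(\|g\|_{L^q(|y-x|\le1)}+[g]_\beta\big).\tag{A.1}$$

Rescaling shows that $A<\infty$. It also follows that the derivatives of $v$ up to order $p$ are uniformly bounded.

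We use Rosenthal's (1970) inequality: for independent centered variables,
$$E\Big|\sum U_i\Big|^{2k}\le C_k\Big\{\Big(\sum EU_i^2\Big)^k+\sum E|U_i|^{2k}\Big\}.$$

### A.1 Preliminaries

**Tapering.** Tile $\mathbb R^d$ by cubes of side $P$, and let $\mathbb G$ be the union of their boundaries. For $\ell<P/2$, let $\varphi(y)$ and $\bar\varphi(y)$ be the sine and cosine of

$$\tfrac\pi2\min\{1,\operatorname{dist}(y,\mathbb G)/\ell\}.$$

Suppose that each cube $Q$ has a function $S_Q$ with $|S_Q|\le b$ and $[S_Q]_\alpha\le a$. The function equal to $\varphi S_Q$ on each $Q$ then has $\alpha$-seminorm at most

$$a+Cb\,\ell^{-\alpha}.\tag{A.2}$$

Within a cube this is the product rule. For $y,y'$ in different cubes, use $\varphi(y)+\varphi(y')\le\min\{2,\pi|y-y'|/(2\ell)\}$.

Let $\varphi_0=\varphi\,1_{[0,P]^d}$, and suppose that $|g|\le b$ and $[g]_\alpha\le a$. Place an independently signed translate of $\varphi_0\,g(t+\cdot)$ on each cube, and shift the tiling uniformly at random. The resulting field is stationary, obeys (A.2), and has the compactly supported covariance

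$$c_t(u)=P^{-d}\int\varphi_0(y)\varphi_0(y+u)\,g(t+y)\,g(t+y+u)\,dy.\tag{A.3}$$

The set $\mathcal C$ contains 0 and is convex, by mixing. It is invariant under $c\mapsto\lambda^{2\alpha}c(\cdot/\lambda)$. So (A.3) shows that $J<\infty$.

**Proof that $J>J_0$.** Let $D_0(u)=(1-|u|^{2\alpha}/2)_+$. Take $D=c-c'$ with $D(0)=1$, and let $S$ be a field for $c$. Where $D_0>0$,

$$D(u)-D_0(u)\ge\tfrac12|u|^{2\alpha}-\tfrac12E\{S(u)-S(0)\}^2\ge0 .$$

Thus $\|D\|_2^2\ge J_0+\int_{D_0>0}(D-D_0)^2$.

If $J=J_0$, the middle expression tends to 0 almost everywhere on this set along some sequence of fields. Choose a small $u\neq0$ such that this holds at both $u$ and $2u$. In probability, the absolute increments over $[0,u]$ and $[u,2u]$ then tend to $|u|^\alpha$, and the absolute increment over $[0,2u]$ tends to $2^\alpha|u|^\alpha$. This is impossible because $2^\alpha\notin\{0,2\}$.

**Lemma 1.** For each $\eta>0$ there are an interval $\mathbb I$ of length at most $1-\theta+\eta$ and a continuous, even, compactly supported $K$ such that the following hold.

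1. $\int K=1$ and $\|K\|_2\le\theta J^{-1/2}+\eta$.
2. Let $[m]_\alpha\le1$, and let $\gamma(u)$ be the average of $\frac12\{m(y+u/2)-m(y-u/2)\}^2$ over $y$ in a cube. If the side of the cube exceeds a constant not depending on $m$, then $\int K\gamma\in\mathbb I$.

*Proof.* Let $D\in(\mathcal C-\mathcal C)\cap L^2$. Scaling gives $\|D\|_2^2\ge J|D(0)|^q$. Therefore

$$D(0)\le(\|D\|_2J^{-1/2})^\theta\le1-\theta+\theta J^{-1/2}\|D\|_2 .$$

Apply the minimax theorem to $D(0)-\int K_0D$, with $K_0$ ranging over the weakly compact $L^2$ ball of radius $\theta J^{-1/2}$. It gives a $K_0$ in that ball with $D(0)-\int K_0D\le1-\theta$ for all such $D$. We may take $K_0$ even. Hence the values

$$c(0)-\int K_0c,\qquad c\in\mathcal C\cap L^2,$$

lie in an interval $\mathbb I_0$ of length $1-\theta$ that contains 0.

Next we construct a filter that makes $m$ bounded and barely increases its seminorm. Let $\pi_R$ be the dilation by $R$ of a smooth, even probability density on the unit ball. We have $|m-m*\pi_R|\le R^\alpha$ and $|\nabla(m*\pi_R)|\le CR^{\alpha-1}$. So the increment of $m-m*\pi_R$ at lag $u$ is at most $|u|^\alpha$ times

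$$\min\{2,\ 1+C(|u|/R)^{1-\alpha},\ 2(R/|u|)^\alpha\}.$$

This factor exceeds $1+\eta$ only when $|u|/R$ lies in a compact subinterval of $(0,\infty)$. Choose $\lceil1/\eta\rceil$ radii so widely spaced that the corresponding ranges of $|u|$ are disjoint. Let $\bar\pi$ be the average of the $\pi_R$, and put $H=\iota-\bar\pi$, where $\iota$ is the unit mass at 0.

Then $g=H*m$ is bounded, uniformly in $m$, and $[g]_\alpha\le1+2\eta$. By taking all the radii large we also ensure that $\|\bar\pi\|_2\le\eta$ and $\|K_0*\bar\pi\|_2\le\eta$. The second bound follows from Plancherel's theorem and dominated convergence.

Choose $\ell$ so that (A.2) is at most $1+3\eta$ for this $g$. Put

$$\Psi(u)=P^{-d}\int\varphi_0(y)\varphi_0(y+u)\,dy,\qquad K_1=K_0\Psi/\Psi(0).$$

Choose $P$ so that $\Psi(0)\ge1-\eta$ and $\|K_1-K_0\|_2\le\eta$. Define $K$ by

$$\iota-K=(\iota-K_1)*H*H .$$

This $K$ is even and compactly supported, and $\|K-K_0\|_2\le C\eta$. Because $H$ has total mass 0, $\int K=1$. For the same reason,

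$$g(y)g(y+u)=-\tfrac12\iint\{m(y+u+a')-m(y+a)\}^2H(da)H(da').$$

Average (A.3) over $t$ in the cube defining $\gamma$. A bounded translation changes the cube average of a bounded function by $o(1)$ as the side grows. The average of $c_t$ is therefore $-\Psi\cdot(\gamma*H*H)+o(1)$, uniformly in $m$ and $u$. The average of $c_t(0)-\int K_0c_t$ is then $\Psi(0)\int K\gamma+o(1)$, and it lies in $(1+3\eta)^2\mathbb I_0$.

Finally, mollify $K$. This changes $\int K\gamma$ arbitrarily little, because $0\le\gamma(u)\le|u|^{2\alpha}/2$. Renaming $\eta$ completes the proof. ∎

In (D3) we instead take $K=\theta D_0/J_0$ and $\mathbb I=[0,1-\theta]$. Direct integration gives

$$K\ge0,\qquad\int K=1,\qquad\|K\|_2=\theta J_0^{-1/2},\qquad\tfrac12\int K(u)|u|^{2\alpha}du=1-\theta.\tag{A.4}$$

**Lemma 2.** Fix $R$, and link points at distance at most $Rh_1$. Let $F(t,u)$ be uniformly bounded, even in $u$, and 0 unless $|t|,|u|\le R$. It may depend on $n$. The sum $\sum_{i<j}F(t_{ij},u_{ij})$ has expectation

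$$\frac N2\Big(1-\frac1n\Big)\iint F(t,u)\,f(x+h_2t+h_1u/2)\,f(x+h_2t-h_1u/2)\,dt\,du .$$

With high probability the following hold.

1. The sum is within $N^{1/2}n^{a}$ of its expectation, for any fixed $a>0$.
2. At most $Nn^{-c}$ linked pairs with $|t_{ij}|\le R$ fail to be isolated.
3. All clusters have bounded size.

*Proof.* The expectation follows from a change of variables. For the rest, first let the sample size be Poisson with mean $n$. This changes the expectation by $O(N/n)=o(1)$.

Group the pairs by their midpoints into $O\{(h_2/h_1)^d\}$ cubes of side $h_1$. Every absolute moment of a cube's contribution is $O\{(nh_1^d)^2\}$. The cubes fall into a bounded number of classes, within each of which the contributions are independent. By Rosenthal's inequality, the $2k$th central moment of the sum is $O(N^k)$. Markov's inequality gives statement 1, because conditioning the sample size to equal $n$ multiplies probabilities by only $O(\sqrt n)$.

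The same argument applies to connected triples in the window, whose expected number is $O(Nnh_1^d)$. This gives statement 2. A cluster with more than $k_0$ points occurs with probability $O\{n(nh_1^d)^{k_0}\}$, which gives statement 3. ∎

### A.2 Proof of Theorem 1: Upper Bound

Let $w$ be continuous with compact support, and let $G$ be positive and continuous. Put

$$T_w(x)=\int w(t)v(x+h_2t)\,dt,\qquad b_w=\frac{1-\theta}2\int|w|G,\qquad s_w^2=\frac{\theta^2}\Gamma\int w^2G^{2-q}.$$

**Lemma 3.** For each $\eta>0$ there is an estimator $\hat T_w(x)$ with the following properties, uniformly over the model and $x\in\mathcal X$.

1. For fixed $z$ and $a>0$, and for either sign,
$$P\{\pm(\hat T_w-T_w)/\delta>b_w+\eta+a(s_w+\eta)/z\}\le\Phi(-a)+o(1).$$
2. For $z=z_n$, some $c>0$, and all large $n$,
$$P\{|\hat T_w-T_w|/\delta>b_w+s_w+3\eta\}\le e^{-(1+c)z_n^2/2}.$$

In (D2), $\tau$ must be small enough. In (D3), the conditional bounds at each $x$ hold on a design event of high probability.

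*Proof.* Use (11) with $\lambda=(G/L^2)^{1/(2\alpha)}$. Take $K$ from Lemma 1, with a sufficiently small tolerance, or from (A.4). Take $R$ large enough to cover the supports of all kernels used. Let $b_0$ be the midpoint of $\mathbb I$. Write $o^*$ for a term that is $O(\tau)+o(1)$, with $\tau=0$ outside (D2).

*Settings (D2) and (D3).* Give each isolated pair the weight

$$W_{ij}=2W(t_{ij},u_{ij})/\{Nf_0(x)^2\}.$$

Choose continuous, compactly supported functions $w_\mu$ with $\int w_\mu t^{\mu'}dt=1\{\mu=\mu'\}$ for $|\mu|,|\mu'|\le p$. Keeping $\lambda$ fixed, add a combination of the $w_\mu$ to $w$ in the weights so that

$$\sum W_{ij}t_{ij}^\mu=\int w(t)t^\mu dt,\qquad|\mu|\le p.$$

By Lemma 2, with high probability this linear system has a matrix within $o^*$ of the identity and a solution of size $o^*$. If the system is singular, leave the weights unchanged. Define

$$\hat T_w=\tfrac12\sum W_{ij}(Y_i-Y_j)^2-\delta b_0\int wG .$$

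Given the design, the mean of $\frac12(Y_i-Y_j)^2$ is

$$v(x+h_2t_{ij})+O(h_1^{\min(\beta,2)})+\tfrac12\{m(X_i)-m(X_j)\}^2.\tag{A.5}$$

The function $v(x+h_2t)$ is a polynomial of degree $p$ plus $\delta$ times a Taylor remainder. The polynomial is reproduced exactly. The remainders form a totally bounded set of continuous functions on $|t|\le R$. Applying Lemma 2 to a finite net shows that the first two terms of (A.5) contribute $T_w+\delta o^*$, simultaneously for all $v$.

Consider the last term of (A.5) in (D2). Put $\tilde m(y)=m(x+h_1y)/(Lh_1^\alpha)$, so that $[\tilde m]_\alpha\le1$. By Lemma 2, the contribution is

$$\frac{\delta L^2}2\iint W(t,u)\Big\{\tilde m\Big(\frac{h_2t}{h_1}+\frac u2\Big)-\tilde m\Big(\frac{h_2t}{h_1}-\frac u2\Big)\Big\}^2dt\,du+\delta o^*.\tag{A.6}$$

Partition the $t$-space into cubes of side $(h_1/h_2)^{1/2}$, and freeze $W(t,\cdot)$ on each. In the argument of $\tilde m$, these cubes have sides tending to infinity. Apply Lemma 1 to $\lambda^{-\alpha}\tilde m(\lambda\,\cdot)$ on each cube. Because $L^2\lambda^{2\alpha}=G$, (A.6) equals $\delta\int wGb+\delta o^*$ for a function $b(t)$ with values in $\mathbb I$.

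In (D3), use instead $0\le\{m(X_i)-m(X_j)\}^2\le\delta L^2|u_{ij}|^{2\alpha}$ together with (A.4). Simultaneously for all $m$, the contribution lies between $-\delta(1-\theta)\int w_-G$ and $\delta(1-\theta)\int w_+G$, up to $o(\delta)$.

In both settings, the absolute conditional bias is therefore at most $\delta(b_w+\eta)$ with high probability.

Given the design, the noise is a sum of $O(N)$ independent terms. The fourth-moment bound gives

$$\operatorname{var}\{\tfrac12(Y_i-Y_j)^2\mid X_i,X_j\}\le(\kappa+1)\sigma^4/2+o(1).$$

By Lemma 2, the conditional variance of $\hat T_w/\delta$ is at most

$$\frac{2\omega}{N\delta^2f_0(x)^2}\Big(\|K\|_2^2L^{d/\alpha}\int w^2G^{2-q}+o^*\Big)\le\frac{(s_w+\eta)^2}{z^2}.\tag{A.7}$$

Each centered term of $\hat T_w/\delta$ is bounded by $C(1+\varepsilon_i^2+\varepsilon_j^2)/(z\sqrt N)$. Statement 1 now follows from Lyapunov's theorem, or from Chebyshev's inequality along subsequences on which the variance vanishes. Statement 2 follows from Bernstein's inequality after truncating the errors at $\log^2n$.

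*Setting (D1).* Use the first $\lfloor n/\log n\rfloor$ observations to average the responses within distance $h_2$ of $x$. Subtract this average from the other responses. Because $nh_2^d\ge n^c$, with high probability the new mean function is $O(n^{-c})$ on the window. Its increments are unchanged. The loss of observations does not affect the constants, so we retain the notation $n$, $Y_i$, and $m$.

Write $W[y,y']$ for $W$ at the scaled midpoint and lag of $(y,y')$. Put $\bar W(y)=h_1^{-d}\int W[y,y']\,dy'$, and define

$$\hat T_w=\frac1{nh_2^d}\sum_i\frac{\bar W(X_i)Y_i^2}{f_0(X_i)}-\frac{2n}{(n-1)N}\sum_{i<j}\frac{W[X_i,X_j]Y_iY_j}{f_0(X_i)f_0(X_j)}-\delta b_0\int wG .$$

By symmetry, the first two terms together have expectation equal to the integral of (A.5) against $W$. The bias calculation for (D2) therefore applies.

By Rosenthal's inequality, with high probability the first term is within $(nh_2^d)^{-1/2}n^a$ of its mean. This is $o(\delta)$ for small $a$, because $nh_2^d=N/(nh_1^d)$.

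In the second term, expand $Y_iY_j$. Three parts deviate from their means by $o(\delta)$ with high probability:

- the products $m(X_i)m(X_j)$, by statement 1 of Lemma 2;
- the products $m(X_i)\varepsilon_j$, by Rosenthal's inequality over clusters;
- the products $\varepsilon_i\varepsilon_j$ from nonisolated pairs, by the same inequality and statement 2 of Lemma 2.

The remaining terms are the products $\varepsilon_i\varepsilon_j$ from isolated pairs. They are conditionally independent, with variances at most $\sigma^4$. So (A.7) holds for their weighted sum with $\omega=\sigma^4$, and the proof ends as before. ∎

For Theorem 1 we may assume that $g\ne0$. Apply Lemma 3 with $M=[g]_\beta$ and $w=\operatorname{sign}(g)|g|^{q-1}$, and let $G$ decrease to $|g|$. The two values of $T_w/\delta$ differ by $\int|g|^q$. In the limit,

$$b_w=\tfrac12(1-\theta)\int|g|^q,\qquad s_w=\theta\Big(\Gamma^{-1}\int|g|^q\Big)^{1/2}.$$

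The test that cuts halfway between the two values has a margin of $\frac\theta2\int|g|^q=s_w\sqrt I/2$. Each error probability is thus asymptotically at most $\Phi(-\sqrt I/2)$, up to an arbitrarily small amount.

### A.3 Proof of Theorem 1: Lower Bound

The lower bound follows at once from the next lemma.

**Lemma 4.** Fix $g\in C_c^\infty$, $\eta>0$, and, in (D2), $\tau>0$. For the functions $v^0,v^1$ in (7), there are priors on the remaining parameters under which the design has the same law. In (D3) the priors depend on the design. Let $P^0,P^1$ be the resulting laws of the responses given the design, and put

$$\bar I=z^2\Big\{\Gamma(x)\int|g|^q+\eta\Big\}.$$

With high probability,

$$\int\min(dP^0,dP^1)\ge\begin{cases}2\Phi(-\bar I^{1/2}/2)-o(1),&z\text{ fixed},\\ \exp\{-\bar I/8-\bar I^{1/2}/2-o(1)\},&z=z_n.\end{cases}$$

Under both priors $|m|\le C\sqrt\delta$. Outside a ball of radius $O(h_2)$ about $x$, we have $f=f_0$, and $m$ vanishes at the design points.

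*Proof.* It suffices to obtain $C\eta$ in place of $\eta$. Fix an integer $k_1$ with $n\delta^{k_1}\to0$. Let $\xi$ be a bounded symmetric variable with the standard normal moments through order $2k_1$; Gauss–Hermite quadrature supplies one.

Put $\rho=0$ in (D1) and $\rho=(\kappa-1)/(\kappa+1)$ otherwise. Then

$$\frac{2\rho^2}{\kappa-1}+(1-\rho)^2=\frac{\sigma^4}\omega.\tag{A.8}$$

For a suitable linking constant $R$, we construct priors with three properties, all conditional on the design.

**(a)** The vectors of mean values on different clusters are independent, symmetric, and $O(\sqrt\delta)$.

**(b)** At an unpaired point, $m(X_i)+N\{0,v^j(X_i)\}$ has the same moments through order $2k_1$ for $j=0$ and $j=1$. The normal variable here is independent of $m$.

**(c)** At an isolated pair, the second-moment matrix of the responses under $j=1$, minus that under $j=0$, is

$$\delta\,\mathcal D(t,u)\begin{pmatrix}\rho&\rho-1\\\rho-1&\rho\end{pmatrix}+\delta\,\mathcal E_n(t,u).$$

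In $L^2(dt\,du)$ over $|t|,|u|\le R$, these functions satisfy

$$\|\mathcal D\|^2\le J_*L^{-d/\alpha}\int|g|^q+C\eta,\qquad\limsup_n\|\mathcal E_n\|\le C\eta .$$

*Step 1: Setting (D3).* Put $\Delta^0=\Delta_+$ and $\Delta^1=\Delta_-$, so that $v^j+\Delta^j$ does not depend on $j$. At an unpaired point, let $m(X_i)$ be $\{\Delta^j(X_i)\}^{1/2}$ times an independent copy of $\xi$. On clusters of three or more points, let $m=0$.

For an isolated pair, evaluate $\Delta^j$ at the midpoint and put $\gamma^j=\min(\Delta^j,\delta L^2|u|^{2\alpha}/2)$. Assign the two mean values

$$e\,a^j\pm e'(\gamma^j/2)^{1/2},$$

where $e,e'$ are independent random signs. In the matrix of differences, a diagonal entry minus the off-diagonal entry is $\delta\mathcal D+o(\delta)$, where

$$\mathcal D(t,u)=\operatorname{sign}\{g(t)\}\big(|g(t)|-\tfrac12L^2|u|^{2\alpha}\big)_+ .$$

The quantity $(a^1)^2-(a^0)^2$ is added to all four entries. Choose it, with one $a^j$ equal to 0, to make the diagonal entries $\delta\rho\mathcal D+o(\delta)$. Because $\int\mathcal D^2du=J_0L^{-d/\alpha}|g(t)|^q$, properties (a)–(c) hold.

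The Hölder condition holds within each cluster. All values are at most $C\sqrt\delta=Ch_1^\alpha$ in absolute value, with $C$ independent of $R$. For large $R$, the condition therefore also holds between clusters. Extend $m$ by $\min_i\{m(X_i)+L|\cdot-X_i|^\alpha\}$ and truncate at $\pm C\sqrt\delta$.

*Step 2: Fields that conceal one unit of variance.* For (D1) and (D2), choose $D=c^0-c^1$, with $c^0,c^1\in\mathcal C$, such that $D(0)=1$ and $\|D\|_2^2\le J+\eta$. Let $S^0,S^1$ be corresponding fields, made symmetric by a random sign.

There are bounded symmetric variables $\xi^0,\xi^1$ of equal variance, independent of the fields, such that the variables $S^j(0)+\xi^j$ have the same cumulants of orders $4,6,\dots,2k_1$. To see this, perturb the uniform density on $[-1,1]$ by small even polynomials. The resulting vectors of cumulants of orders $2,4,\dots,2k_1$ fill a neighborhood of the unperturbed vector. Multiplying both the perturbed and the unperturbed variable by a large constant then realizes any prescribed differences.

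Take functions $\psi_i$, $i\in\mathbb Z^d$, that are translates of one another by $\ell i$ and satisfy $\sum\psi_i^2=1$. Let each be supported on a cube of side $2\ell$, with Lipschitz constant $C/\ell$. Products of cosines will do. Let $P$ be a multiple of $\ell$. Using independent copies of all variables, define on each cube $Q$ of side $P$

$$F^j(y)=\varphi(y)\{S_Q^j(y)+\xi_Q^j\}+(1-j)\,\bar\varphi(y)\sum_i\psi_i(y)\xi_i .$$

By (A.2), $[F^j]_\alpha\le1+\eta$ for large $\ell$. At every $y$,

$$\operatorname{var}F^0(y)-\operatorname{var}F^1(y)=\varphi^2+\bar\varphi^2=1,$$

and the other cumulants through order $2k_1$ agree. The difference of the covariances is

$$\tilde D(y,y')=\varphi(y)\varphi(y')D(y-y')1\{\text{same cube}\}+\bar\varphi(y)\bar\varphi(y')\sum_i\psi_i(y)\psi_i(y').$$

The second term is bounded by 1. It vanishes unless $|y-y'|\le C\ell$ and $y$ is within $\ell$ of $\mathbb G$. Applying dominated convergence to the first term, we may take $P$ so large that

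$$P^{-d}\int_{[0,P]^d}\int\{\tilde D(y,y+u)-D(u)\}^2du\,dy\le\eta^2.\tag{A.9}$$

*Step 3: Coupling the design and the mean.* In (D1), the fields $Z$ and $\tilde F^j$ below are taken to be 0. In (D2), choose a bounded, even, compactly supported $\zeta$ that vanishes near 0 and has integral 0. Choose a smooth, even probability density $\phi$ supported in a small ball about 0 on which $\zeta$ vanishes. We can arrange that

$$\|\zeta*\phi-\rho D\|_2\le\eta .$$

The zero integral is obtained by subtracting a small constant on a large annulus. Note that $(\zeta*\phi)(0)=0$.

For $i\in\mathbb Z^d$, let $U_i$ be uniform on $i+[0,1)^d$, and let $e_i,e_i'$ be random signs, all independent. Let $\psi_i'$ be as $\psi_i$, but at scale $\ell'$. For small $a>0$, put

$$Z=a\sum e_i\zeta(\cdot-U_i),\qquad\tilde Z=a\sum e_i\phi(\cdot-U_i),\qquad V=\sum e_i'\psi_i',$$

$$\tilde F^j=V\Big\{\frac1{4a^2}+(2j-1)\tilde Z\Big\}.$$

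Take $a$ small and then $\ell'$ large. Then $\|Z\|_\infty$ is as small as desired and $[\tilde F^j]_\alpha\le\eta$. Also $EV(y)^2=1$, and $|EV(y)V(y')-1|\le\eta$ whenever $(\zeta*\phi)(y-y')\ne0$.

The fields $\tilde F^0$ and $\tilde F^1$ have the same law. They differ only in their relation to $Z$, through the identities

$$E\tilde Z(y)Z(y')=a^2(\zeta*\phi)(y-y'),\tag{A.10}$$

$$\tilde F^1(y)\tilde F^1(y')-\tilde F^0(y)\tilde F^0(y')=V(y)V(y')\,\frac{\tilde Z(y)+\tilde Z(y')}{2a^2}.\tag{A.11}$$

*Step 4: Assembling the priors.* Define $L'$ by $(L'+2\eta)(1+2\eta)=L-\eta$. We write $g$ as a finite sum $\sum_k\chi_kg_k^2$, where $\chi_k=\pm1$ and the $g_k$ are Lipschitz with compact support. Each term has a scale $\lambda_k$.

For the main terms, take small, disjoint closed cubes on which $g$ does not vanish. On the $k$th cube let $\chi_k=\operatorname{sign}g$, and let $g_k$ be $|g|^{1/2}$ times a smooth cutoff with values in $[0,1]$. Put $\lambda_k^\alpha=\|g_k\|_\infty/L'$.

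The remainder $g_*$ satisfies $|g_*|\le|g|$. Represent it by two further terms of opposite sign, with $g_k=\{(g_*)_\pm+\eta'\}^{1/2}$ times a fixed cutoff equal to 1 on the support of $g$. For these two terms put $\lambda_k^\alpha=(\|g\|_\infty+1)^{1/2}/\eta$.

The last two scales do not depend on the cubes, the cutoffs, or $\eta'\in(0,1)$. We can therefore choose these so that

$$\sum_{\rm main}\lambda_k^d\int g_k^4\le L^{-d/\alpha}\int|g|^q+C\eta,\qquad\sum_{\rm remainder}\lambda_k^d\int g_k^4\le\eta^2.\tag{A.12}$$

Let $j_k=j$ if $\chi_k=1$, and let $j_k=1-j$ otherwise. With independent copies of the fields for each $k$, define

$$m(y)=\sqrt\delta\sum_kg_k\Big(\frac{y-x}{h_2}\Big)\big(F_k^{j_k}+\tilde F_k^{j_k}\big)\Big(\frac y{\lambda_kh_1}\Big),$$

$$f(y)=f_0(y)+f_0(x)\sum_kZ_k\Big(\frac y{\lambda_kh_1}\Big).$$

In each $Z_k$, retain only the sites $i$ with $|\lambda_kh_1i-x|\le Ch_2$. Take $C$ large enough to cover a neighborhood of the supports of all the scaled $g_k$. Then $f$ integrates to 1. Choose $a$ after the number of terms is fixed, so that $f$ is positive and $\|f-f_0\|_\infty\le\min(\tau,\eta)$.

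The $k$th term of $m$ has seminorm at most

$$(1+2\eta)\|g_k\|_\infty\lambda_k^{-\alpha}+O\{(h_1/h_2)^\alpha\}.$$

The main terms are $O(h_1^\alpha)$, and their supports are separated by a multiple of $h_2$. Hence $[m]_\alpha\le(L'+2\eta)(1+2\eta)+o(1)\le L$.

We now check (a)–(c). The law of $f$, and thus of the design, does not depend on $j$. Each independent ingredient of $(m,f)$ acts on a set of diameter at most $Rh_1$, for a fixed $R$. Conditioning on the design reweights the prior by $\prod f(X_i)$. This product factors over clusters, so the clusters remain independent. The signs of each $F_k$ and each $V_k$ can be reversed separately without changing the joint law with $f$. This proves (a). It also shows that cross products between these fields have conditional mean 0.

At an unpaired point, a term $e_i\zeta(y-U_i)$ of $f$ is nonzero only if $\phi(y-U_i)=0$. In that case the mean at the point does not involve $e_i$. Reweighting by $f$ therefore leaves the law of the mean value unchanged. The cumulant identities of Step 2 and the identity $\delta\sum\chi_kg_k^2=\delta g$ now give (b).

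At an isolated pair, the $F_k$ are independent of $f$. Together with $v^1-v^0$, they contribute 0 to the diagonal of the matrix of differences. Off the diagonal they contribute

$$-\delta\sum_k\chi_kg_k(t)^2\tilde D_k+o(\delta),$$

where $\tilde D_k$ is $\tilde D$ at the two points divided by $\lambda_kh_1$.

For the $\tilde F_k$, multiply (A.11) by the product of the two values of $f$ and take expectations. Only terms linear in the matching $Z_k$ survive. Use (A.10) and $(\zeta*\phi)(0)=0$, and divide by the expected product of the two values of $f$. The contribution to each of the four entries is

$$\delta\sum_k\chi_kg_k(t)^2(\zeta*\phi)(u/\lambda_k)\{1+O(\eta)\}+o(\delta).$$

Thus the matrix has the form in (c), with $\mathcal D(t,u)=\sum\chi_kg_k(t)^2D(u/\lambda_k)$. Periodic averaging and (A.9) bound the limiting squared norm of the $k$th error term by $C\eta^2\lambda_k^d\int g_k^4$. The main terms have disjoint supports, so (A.12) gives both norm bounds in (c).

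*Step 5: The likelihood ratio.* Under (E1), use normal responses and put $\kappa'=3$. Under (E2), take $\kappa'=\kappa-\eta>1$. Let $p_0$ be the symmetric law on $\{0,\pm(\kappa'v_*)^{1/2}\}$ with variance $v_*$, and use the response probabilities

$$p_0(y)\Big\{1+\frac{my}{v_*}+\frac{(v+m^2-v_*)(y^2-v_*)}{(\kappa'-1)v_*^2}\Big\}.$$

This law has mean $m$ and variance $v$, and it satisfies (E2) for large $n$.

Consider a cluster of bounded size. Let $\Sigma=O(\delta)$ be the difference of its two second-moment matrices. Its log-likelihood ratio is

$$\mathcal L=\sum_i\frac{\Sigma_{ii}(y_i^2-v_*)}{(\kappa'-1)v_*^2}+\sum_{i<i'}\frac{\Sigma_{ii'}y_iy_{i'}}{v_*^2}+O\{\delta^{3/2}(1+|y|^6)\}.\tag{A.13}$$

Under (E2), this follows by expanding the product and using the symmetry in (a). Under (E1), let $U$ be the log-density ratio relative to iid $N(0,v_*)$ responses, for fixed mean values. Then $|U|\le C\sqrt\delta(1+|y|^2)$. Averaging over the mean values,

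$$\log Ee^U=EU+\tfrac12\operatorname{var}U+O(\sup|U|^3),$$

which gives (A.13).

Let $E_*$ denote expectation under the normalized geometric mean of the two laws. On a cluster, its density relative to the base law is $\exp[O\{\sqrt\delta(1+|y|^2)\}]$. Therefore

$$E_*\mathcal L^2=\sum_i\frac{\Sigma_{ii}^2}{(\kappa'-1)v_*^2}+\sum_{i<i'}\frac{\Sigma_{ii'}^2}{v_*^2}+O(\delta^{5/2}),\qquad E_*|\mathcal L|^3e^{|\mathcal L|/2}=O(\delta^3).$$

At an unpaired point, (b) gives $\mathcal L=0$ under (E2). Under (E1), write each law as a location mixture of $N\{0,\min(v^0,v^1)\}$. The mixing variables are sub-Gaussian at scale $\sqrt\delta$, with equal moments through order $2k_1$. Taylor's theorem gives

$$|\mathcal L|\le C\delta^{k_1}(1+|y|)^{2k_1+1}e^{C\sqrt\delta\,y^2}.$$

So the unpaired points contribute $o(1)$ in total to both moments.

Now apply Lemma 2, conditionally on $f$. There are $O(N)$ isolated pairs in the window and $O(Nn^{-c})$ larger clusters. Using (c) and (A.8), and summing over clusters, we obtain with high probability

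$$I_X:=\sum E_*\mathcal L^2\le z^2\Big\{\Gamma(x)\int|g|^q+C\eta\Big\},\qquad\sum E_*|\mathcal L|^3e^{|\mathcal L|/2}=o(1).$$

For each cluster, $E_*\sinh(\mathcal L/2)=0$, and the Hellinger affinity is $1/E_*\cosh(\mathcal L/2)$. Expanding these identities gives $\sum|E_*\mathcal L|=o(1)$ and

$$\int\min(dP^0,dP^1)=e^{-I_X/8+o(1)}\,E_*\exp\Big(-\tfrac12\Big|\sum\mathcal L\Big|\Big).$$

Jensen's inequality gives the bound for $z=z_n$. For fixed $z$, pass to a subsequence on which $I_X\to I'$. By Lyapunov's theorem, $\sum\mathcal L$ converges to $N(0,I')$ under $E_*$. The right side then tends to $2\Phi(-\sqrt{I'}/2)$, which is decreasing in $I'$. ∎

### A.4 Proof of Theorem 2

Put $\Lambda=(4/\Gamma)^{1/q}$, $\Omega=A\Lambda^s(2M)^{1-s}$, and $q'=q/(q-1)$. Then $r_n(z)=\delta h_2^{-|\nu|}\Omega/2$.

**Lemma 5.** For each $\eta>0$ the following hold.

1. There is $g\in C_c^\infty$ with $\|g\|_q<\Lambda$, $[g]_\beta<2M$, and $\partial^\nu g(0)>\Omega-\eta$.
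2. There is a continuous, compactly supported $w$ with $\Lambda\|w\|_{q'}\le s\Omega+\eta$ such that, whenever $[g]_\beta<\infty$,
$$\Big|\partial^\nu g(0)-\int wg\Big|\le\{(1-s)\Omega+\eta\}\frac{[g]_\beta}{2M}.$$

*Proof.* For statement 1, rescale a nearly extremal function in (9). By (A.1), its derivatives through order $p$ are bounded. Multiplication by a wide smooth cutoff therefore increases its seminorm by arbitrarily little. Mollify the product and multiply it by a constant slightly below 1.

For statement 2, (9) and the arithmetic–geometric mean inequality give

$$|\partial^\nu g(0)|\le s\Omega\,\frac{\|g\|_q}\Lambda+(1-s)\Omega\,\frac{[g]_\beta}{2M}.$$

Multiply the right side by $1+\eta'$. The inequality then remains true with the $L^q$ norm restricted to a sufficiently large ball. Otherwise there would be normalized counterexamples on growing balls. By (A.1) and the Arzelà–Ascoli theorem, a subsequence would converge locally with its derivatives through order $p$. Its limit would violate the displayed inequality.

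By the Hahn–Banach theorem, $\partial^\nu g(0)$ is a sum of two linear functionals, each bounded by one of the two terms on the right. The first is represented by some $w\in L^{q'}$ supported on the ball. Approximate $w$ in $L^{q'}$ by a continuous function, supported on the ball, with the same moments through order $p$. By Taylor's theorem, this changes $\int wg$ by an arbitrarily small multiple of $[g]_\beta$. ∎

**Lower bound.** Take $g$ from statement 1, so that $\Gamma\int|g|^q<4$. By Lemma 4, every test of $v^0$ against $v^1$ has a sum of maximal error probabilities exceeding $2\Phi(-z)$ for large $n$. Both functions satisfy (2), and their targets differ by more than $\delta h_2^{-|\nu|}(\Omega-\eta)$. An equal-tailed interval shorter than this would give a test with error sum at most $2\Phi(-z)$. Hence $\liminf R_n(z)/r_n(z)\ge1$.

**Upper bound.** Take $w$ from statement 2, and put

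$$G=\Lambda\big(|w|/\|w\|_{q'}\big)^{1/(q-1)}+\eta'.$$

Because $\Gamma\Lambda^q=4$, for small $\eta'$ we have

$$b_w\le\tfrac12(1-\theta)\Lambda\|w\|_{q'}+\eta,\qquad s_w\le\tfrac12\theta\Lambda\|w\|_{q'}.$$

Set $\hat T=h_2^{-|\nu|}\hat T_w$. The function $v(x+h_2\,\cdot)/\delta$ has seminorm at most $M$. In units of $\delta h_2^{-|\nu|}$, the smoothing bias is therefore at most $\{(1-s)\Omega+\eta\}/2$. Adding the three contributions gives

$$\tfrac12\{(1-s)\Omega+\eta\}+b_w+s_w\le\tfrac12\Omega+2\eta.\tag{A.14}$$

Statement 1 of Lemma 3, with $a=(1+\eta)z$, now gives $\limsup R_n(z)/r_n(z)\le1$. ∎

To verify (12), take $G=(\Omega-2M|t|^\beta)_+$ and $w=G^{q-1}/\int G^{q-1}$. With (A.4), the kernel (11) is proportional to $(G-L^2|u|^{2\alpha}/2)_+$. It is continuous and compactly supported, so the (D3) proof of Lemma 3 applies even though $G$ vanishes. Normalizing the weights provides the moment correction. Finally,

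$$\int wG=\Lambda\|w\|_{q'}=s\Omega,\qquad M\int w|t|^\beta dt=\tfrac12(1-s)\Omega,$$

which give the stated shift and half-length.

### A.5 Proof of Theorem 3

Here $z=z_n$, so that $h_2^{-d}=\exp[\{1+o(1)\}z_n^2/2]$.

**Upper bound.** Compute the estimator of Section A.4 on a grid in $\mathcal X$ of mesh $h_2/\log n$. The grid has $\exp[\{1+o(1)\}z_n^2/2]$ points. By statement 2 of Lemma 3, (A.14), and the union bound, all errors on the grid are at most $(1+C\eta)r_n(z_n)$ with probability tending to 1.

In the same way, estimate every $\partial^\mu v$, $|\mu|\le p$, on the grid with error $O(\delta h_2^{-|\mu|})$. Off the grid, use the estimated Taylor expansion of $\partial^\nu v$ about the nearest grid point. The higher-order terms and the remainder add only $o(\delta h_2^{-|\nu|})$ to the error.

**Lower bound.** Take $g$ from statement 1 of Lemma 5. By continuity, there are $c>0$ and a subcube of $\mathcal X$ on which $\Gamma(x)\int|g|^q\le4(1-2c)$. Place points $x_l$ in this subcube on a grid of spacing $h_2\log n$. Their number is again $\exp[\{1+o(1)\}z_n^2/2]$.

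Let the $j_l$ be independent fair bits, and put

$$v=v_*+\delta\sum_l(j_l-\tfrac12)\,g\Big(\frac{\cdot-x_l}{h_2}\Big).$$

Near each $x_l$, use an independent copy of the prior of Lemma 4 with index $j_l$. In (D3), extend $m$ from the design points once, after all values have been assigned. The separation of the windows ensures that (2) and the restrictions on $f$ hold for large $n$.

The law of the design does not depend on the bits. Given the design, the windows are independent. With high probability, Lemma 4 applies in all windows with $\bar I\le4(1-c)z_n^2$. The Bayes error for each bit is then at least

$$e_n=\exp[-\{1-c+o(1)\}z_n^2/2].$$

The probability of recovering every bit is thus at most $\prod_l(1-e_n)+o(1)$, which tends to 0. An estimator with uniform error at most $\delta h_2^{-|\nu|}(\Omega-\eta)/2$ would recover every bit. Because $\eta$ is arbitrary, the theorem follows. ∎
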